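# On the Price of Asking the Expert in Imitation Learning: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning (IL) when the learner may consult the expert before acting, and pays one unit per query in addition to the reward it loses. The expert is linear in $d$ bounded features, and its action scores carry random shocks which the learner observes. A softmax policy with a shared random seed is the main example. The dynamics, the features and the number of actions are otherwise arbitrary. We show that under $\mu$-recoverability, the minimax cost of a task of $T\ge 1000\,d^{3/2}$ steps is

$$\Theta\Big(d\,\min\{\mu^{1/3},\sqrt d\}\,\log\big(T/d^{3/2}\big)\Big).$$

The cost of a mistake thus enters only through its cube root, and stops mattering at $\mu=d^{3/2}$. In particular, a learner can reproduce *every* action of the expert with $O(d^{3/2}\log T)$ expected queries. Rajaraman et al. [1] found the exponent $3/2$ for binary confidence sets with i.i.d. features uniform on the sphere, and conjectured it to be general. Our results show that, with observed shocks, it holds even for adversarially generated features. It is also the endpoint of a tight tradeoff between queries and mistakes.

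## 1 Introduction

An imitation learner deployed alongside its teacher can ask for help *before* it acts. Systems such as SafeDAgger [3] and ThriftyDAgger [4] act alone when confident and hand over control otherwise. Asking takes the expert's time, and not asking risks a mistake. In this paper we determine the optimal balance for linear experts.

Rajaraman et al. [1] study two quantities that bear on this question. The first is the recoverability $\mu$, which bounds the damage from one mistake. In tabular MDPs, the optimal suboptimality of an interactively trained policy is linear in $\mu$. The second is the probability that a linear expert's action cannot be *certified* from $N$ examples. For two actions, features uniform on the sphere and large $N$, this is $d^{3/2}/N$ up to logarithmic factors, which is $\sqrt d$ times the usual classification error. We show that both quantities are part of a single law.

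**Notation:** The MDP has a finite action set $\mathcal A$, horizon $H$ and rewards in $[0,1]$. We write $J(\pi)$ and $Q_h^\pi$ for the value and the $Q$-function of a policy. The learner runs $N$ episodes, whose steps we number $t=1,\dots,T$ with $T=NH$. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$, and $\|x\|_V^2=x^\top Vx$. The symbols $\lesssim$ and $C$ involve only universal constants. We write

$$L_T=\log\big(1+T/d^{3/2}\big).$$

**Definition 1** (Linear expert with observed shocks). *A state consists of a context and a vector of shocks $\xi\in\mathbb R^{\mathcal A}$, both observed. The context specifies features $\phi(a)\in\mathbb R^d$ with $\|\phi(a)-\phi(b)\|\le1$. Given the context and the past, $\xi$ is drawn from a law that depends only on the context. For an unknown $\theta^*\in\mathbb B$, the expert $\pi^*$ plays*

$$a^*=\arg\max_{a\in\mathcal A}\ \langle\theta^*,\phi(a)\rangle+\xi(a).$$

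This is an instance of the linear-expert setting with parameter sharing of [1], in dimension $d+1$, in which one coordinate is random. The context may depend in any way on $\theta^*$ and on the preceding state and action, and it may store the whole history of the episode.

Some randomness is necessary. If the environment chose $\xi$, then already for $d=1$ it could bisect the set of consistent parameters at each step, forcing $T/2$ queries or mistakes in expectation. We require that the contest between two leading actions be spread out.

**Definition 2** ($\kappa$-smooth shocks). *Call $\mathcal C=\{a:\xi(a)>\max_b\xi(b)-2\}$ the set of contenders. For $\kappa\geq1$, the shocks are $\kappa$-smooth if each context comes with known weights $w_{ab}=w_{ba}\ge0$, with $\sum_{a\ne b}w_{ab}\le1$, such that for all $a\neq b$ and all Borel sets $I\subseteq(-2,2)$,*

$$\Pr\big(\mathcal C=\{a,b\},\ \xi(a)-\xi(b)\in I\big)\ge\kappa^{-1}w_{ab}|I|,\tag{1}$$

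$$\Pr\big(\mathcal C\supseteq\{a,b\},\ \xi(a)-\xi(b)\in I\big)\le\kappa\, w_{ab}|I|.\tag{2}$$

With two actions, it suffices that $\xi(0)-\xi(1)$ have a density bounded above and below on $(-2,2)$.

The main example is the *softmax expert*. Here $\xi(a)=\log p(a)+G_a$, where $p$ is any known reference distribution depending on the context, and the $G_a$ are independent standard Gumbel variables. This expert samples an action with probability proportional to $p(a)e^{\langle\theta^*,\phi(a)\rangle}$, and shares its random seed with the learner.

**Lemma 1.** *The shocks of a softmax expert are $e^4$-smooth with $w_{ab}=p(a)p(b)$, for any number of actions.*

**Definition 3** (Active setting with costly queries). *The MDP is unknown. At each step the learner sees the state, may query the expert's action there, and then acts. Let $\mathsf{Que}$ be the number of queries, and $\mathsf{Dev}$ the number of steps at which the learner's action differs from the expert's. The learner's cost is*

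$$\mathsf{Cost}=\mathbb E[\mathsf{Que}]+NJ(\pi^*)-\mathbb E[\text{total reward collected}].$$

**Definition 4** ($\mu$-recoverability [1, 2]). *An instance is $\mu$-recoverable if $Q_h^{\pi^*}(s,\pi^*(s))-Q_h^{\pi^*}(s,a)\le\mu$ for all $h,s,a$. We take $\mu\ge1$.*

In the informal statements, $\kappa$ is a constant and $T\ge1000\,d^{3/2}$.

**Informal Theorem 1** (Formal version: Theorem 4). *Under $\mu$-recoverability, there is a learner with $\mathsf{Cost}\lesssim d\min\{\mu^{1/3},\sqrt d\}L_T$. For a single episode of length $T$, this is optimal up to a constant factor.*

For comparison, a learner that sees the expert's action only *after* acting must deviate $\gtrsim dL_T$ times, and each deviation can cost $\mu$. The option of asking first replaces $\mu$ by $\min\{\mu^{1/3},\sqrt d\}$. The two branches of the minimum come from different learners.

**Informal Theorem 2** (Formal version: Theorem 1). *The learner that queries whenever it cannot certify the expert's action never deviates, and has $\mathbb E[\mathsf{Que}]\lesssim d^{3/2}L_T$.*

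**Informal Theorem 3** (Formal version: Theorem 2). *For every $r$ above a constant, an efficient learner has $\mathbb E[\mathsf{Que}]\lesssim r\,dL_T$ and $\mathbb E[\mathsf{Dev}]\lesssim dL_T/r^2$.*

One might suspect that the extra $\sqrt d$ is an artifact of demanding certainty. Our lower bound rules this out.

**Informal Theorem 4** (Formal version: Theorem 3). *For every $\lambda\ge1$, every learner has $\mathbb E[\mathsf{Que}+\lambda\,\mathsf{Dev}]\gtrsim d\min\{\lambda^{1/3},\sqrt d\}L_T$ on some instance. In particular, order $d^{3/2}L_T$ queries remain necessary when a small constant times $L_T$ deviations are allowed.*

### 1.1 Related Work

The closest work is [1], from which we take the linear-expert setting, the confidence set problem and the exponent $3/2$. Interactive IL under recoverability is analyzed in [2]. Foster et al. [5] show that interaction does not improve on behavior cloning in the worst case when trajectories are counted, and Li and Zhang [6] show that it can when annotated states are counted. Sekhari et al. [7] bound regret and queries for a noisy expert in terms of its margin and the eluder dimension.

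Certified prediction is also known as reliable learning [8], perfect selective classification [9] and KWIK learning [10]. The learner of Theorem 1 is the classical rule of Cohn, Atlas and Ladner [11], and our contribution there is the analysis. Without regularity assumptions, certifying halfspaces can take exponentially many samples [12], so the conjecture of [1] needs some hypothesis.

For i.i.d. data, the exponent $3/2$ is known in the rotation-invariant case [1, 13], and up to logarithms for isotropic log-concave features [14]. For general smooth i.i.d. problems, the limiting disagreement coefficient is $O(d)$ [15, 16], which leads to $d^2$. Our bounds need neither independence nor isotropy. Tradeoffs between mistakes and abstentions are studied in other models in [17, 18]. Block and Simchowitz [19] prove logarithmic mistake bounds for linear classifiers against smoothed adversaries when every label is revealed.

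Our proofs borrow several ideas.

- The matrices $V_t$ are a version of online $\ell_1$ Lewis weights [20].
- Lemma 3 combines the second-order perceptron [21], the construction of covers from mistake bounds [22], and a PAC-Bayes argument for martingales [23].
- Algorithm 1 combines randomized margin queries [24], passive-aggressive updates [25] and space dilation [26].
- The lower bound is in the spirit of fingerprinting attacks [27].

## 2 Confidence sets under arbitrary dynamics

We first fix notation for both upper bounds. At a given step, let

$$u_{ab}=\phi(b)-\phi(a),\qquad \gamma_{ab}(\theta)=\xi(a)-\xi(b)-\langle\theta,u_{ab}\rangle,\qquad\gamma^*_{ab}=\gamma_{ab}(\theta^*).$$

Thus $\gamma_{ab}(\theta)$ is the lead of $a$ over $b$ under $\theta$. An action that maximizes the score for some $\theta\in\mathbb B$ is a contender. By (2), the maximizer for a fixed $\theta$ is almost surely unique.

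We write $\Pr_t$ and $\mathbb E_t$ for conditioning on everything before the shocks of step $t$, including the context. Let $\nu_t=\sum_{a\ne b}w_{ab}\delta_{u_{ab}}$, with any atom at $0$ removed. This measure is symmetric under $u\mapsto-u$ and has mass at most one.

Starting from $V_1=dI$, define

$$\ell_t(u)=\|u\|_{V_t^{-1}},\qquad m_t=\int\ell_t\,d\nu_t,\qquad V_t^+=V_t+\int\frac{uu^\top}{\ell_t(u)}\,d\nu_t(u).\tag{3}$$

We call $m_t$ the *mass* of step $t$. Each upper bound has its own rule for obtaining $V_{t+1}$ from $V_t^+$.

**Lemma 2.** *Suppose that $V_{t+1}\succeq I$ and $\operatorname{tr}V_{t+1}^{1/2}\le\operatorname{tr}(V_t^+)^{1/2}$ for all $t$. Then $m_t\le1$ and*

$$\sum_{t=1}^Tm_t\le3dL_T+\sum_{t=1}^T\log_2\frac{\det V_t^+}{\det V_{t+1}}.$$

The *version space* after step $t$ is the set of $\theta\in\mathbb B$ under which each of $a_1^*,\dots,a_t^*$ maximizes the score at its step. We write it as $\theta^*+K_t$.

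The *certifying learner* acts without a query if some action maximizes the score for every parameter in the current version space. Otherwise it queries and follows the expert. It always plays $a_t^*$, so it can always update the version space. It does not need to know $\kappa$, $\mu$ or the weights.

**Theorem 1.** *With $\kappa$-smooth shocks, the certifying learner has $\mathsf{Dev}=0$ almost surely, and*

$$\mathbb E[\mathsf{Que}]\lesssim\kappa^2\log(2\kappa)\,d^{3/2}(1+L_T).$$

For the analysis we divide time into *phases*. A phase is complete at the first step where its total mass reaches $2d$. At that step we set $V_{t+1}=(V_t^++dI)/2$, and at all other steps $V_{t+1}=V_t^+$. Lemma 2 gives $O(1+L_T)$ phases.

The query probability at step $t$ is at most $\kappa m_t$ times the radius of $K_{t-1}$ in the $V_t$-norm. We therefore need this radius to be of order $\sqrt d$. The difficulty is that every label constrains $\theta^*$ from one side only, and the environment sees which side before choosing the next features. The following lemma is the key step.

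**Lemma 3.** *For a phase beginning at step $\tau$, let*

$$S^{\rm in}=\sup_{x\in K_{\tau-1}}\|x\|_{V_\tau}^2,\qquad S^{\max}=\max_{t\text{ in the phase}}\ \sup_{x\in K_t}\|x\|^2_{V_t^+}.$$

*There is a random variable $Y\ge0$ with $\Pr_\tau(Y>y)\le e^{-y}$ for all $y\geq0$, such that*

$$S^{\max}\le\tfrac32S^{\rm in}+C\kappa^2\big(d\log^2(2\kappa)+Y^2\big).$$

**Remark 1.** For i.i.d. states, the query probability at step $N+1$ is the confidence set loss of [1] with $N$ examples, and it is nonincreasing in $N$. For constant $\kappa$, Theorem 1 bounds it by $O(d^{3/2}(1+L_N)/N)$. This holds for every $N$, every distribution of contexts and any number of actions.

## 3 Trading queries for deviations

In effect, the certifying learner asks whenever the lead of the best action is below about $\sqrt d\,\ell_t(u)$. Algorithm 1 narrows this window to $r\,\ell_t(u)$ and makes occasional queries outside it.

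---

**Algorithm 1** Querying with a window of width $r$

1. **Input:** $r\ge2r_0$, where $r_0=400\kappa$. Set $\theta_1=0$ and $V_1=dI$. Repeat lines 2–7 for $t=1,\dots,T$.
2. Compute $V_t^+$ by (3), and let $\ell^+(u)=\|u\|_{(V_t^+)^{-1}}$. Set $\theta'=\theta_t$ and $V'=V_t^+$.
3. Let $\hat a$ maximize the score under $\theta_t$, and let $\rho=\min_{b\in\mathcal C\setminus\{\hat a\}}\gamma_{\hat ab}(\theta_t)/\ell^+(u_{\hat ab})$. An empty minimum or a zero denominator gives $+\infty$.
4. With probability $\min\{1,r^2/\rho^2\}$, query and play $a^*$. Otherwise play $\hat a$.
5. If a query returned $a^*\ne\hat a$, let $u=u_{a^*\hat a}$ and $v=\gamma_{\hat aa^*}(\theta_t)/\ell^+(u)$. *Correct* the estimate: $\theta'=\theta_t-v\,(V_t^+)^{-1}u/\ell^+(u)$.
6. If a correction was made and $v\ge r_0$, also *dilate*: $V'=V_t^+-\frac12uu^\top/\ell^+(u)^2$.
7. Let $\theta_{t+1}$ be the projection of $\theta'$ onto $\mathbb B$ in the $V'$-norm. Obtain $V_{t+1}$ from $V'$ by raising every eigenvalue below $1$ to $1$.

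---

Each step takes time polynomial in $d$ and $|\mathcal A|$.

**Theorem 2.** *With $\kappa$-smooth shocks, Algorithm 1 satisfies*

$$\mathbb E[\mathsf{Que}]\lesssim\kappa r\,d(1+L_T),\qquad\mathbb E[\mathsf{Dev}]\lesssim\frac{\kappa^2}{r^2}\,d(1+L_T).$$

The exponents have a simple explanation. The total mass is about $dL_T$, and a window of width $r$ costs about $r$ queries per unit of mass. The potential $\|\theta_t-\theta^*\|_{V_t}^2$ grows by about $dL_T$ in total. Each disagreement outside the window lowers it by order $r^2$ in expectation, so there are about $dL_T/r^2$ of them. Minimizing $r+\mu/r^2$ gives the cube root. Dilation keeps a large error in one direction from inflating the potential faster than the queries can repair it.

## 4 The minimax cost under $\mu$-recoverability

We now show that neither upper bound can be improved.

**Theorem 3.** *Let $\lambda\ge1$, $N=1$, $H=T$ and $L_T\ge6$. There is a distribution over instances with two actions and a softmax expert on which every learner has*

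$$\mathbb E[\mathsf{Que}+\lambda\,\mathsf{Dev}]\gtrsim d\min\{\lambda^{1/3},\sqrt d\}\,L_T.$$

*This holds even if the expert's action is revealed for free after every step.*

The construction works in blocks of $k\approx\min\{\lambda^{2/3},d\}$ coordinates. Usually the environment draws a *decoy* parameter from the learner's posterior and presents features aligned with it. With probability about $k^{-3/2}$ it *attacks*, using the true parameter instead.

The learner cannot tell the two cases apart. Along the presented direction, the parameter that generated it lies about $\sqrt k$ posterior standard deviations from the mean. The learner must therefore use a window of width $\sqrt k$ on the decoys, or deviate on the attacks. Decoys reveal little and attacks are rare, so each block supports about $k^{3/2}L_T$ such probes.

Combining Theorems 1–3 gives our main result.

**Theorem 4.** *Let $\mu\geq1$.*

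(i) *There is a learner, knowing $\mu$ and $\kappa$, which on every $\mu$-recoverable instance with $\kappa$-smooth shocks has*

$$\mathsf{Cost}\lesssim\kappa^2\log(2\kappa)\;d\min\{\mu^{1/3},\sqrt d\}\,(1+L_{NH}).$$

(ii) *If $H\ge1000\,d^{3/2}$, then for every learner there is a $\mu$-recoverable instance, with two actions and a softmax expert, on which*

$$\mathsf{Cost}\gtrsim d\min\{\mu^{1/3},\sqrt d\}\,L_H.$$

For softmax experts the bounds match up to constants when $N=1$. More generally, they match whenever $N$ is at most a fixed power of $H/d^{3/2}$.

**Remark 2.** For a softmax expert with $\|\theta^*\|\le B$ and $B\geq1$, dividing the scores by $B$ and repeating the proof of Lemma 1 gives $\kappa\le Be^{4B}$. Our bounds are tight in $d$, $\mu$ and $T$. We make no claim of optimality in $\kappa$.

## 5 Conclusion

We determine the minimax cost of imitating a linear expert with observed shocks when queries are costly. It grows as the cube root of the recoverability until it reaches the cost of never deviating, which is of order $d^{3/2}L_T$. The lower bound uses long episodes whose states record the history. We leave open the optimal dependence on $\mu$ for short episodes.

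# 6 Appendix A

## 6.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The variables $Z_a=e^{-\xi(a)}$ are independent exponentials with rates $p(a)$. By symmetry, consider $\xi(a)-\xi(b)=y\in[0,2)$, that is, $Z_b=e^yZ_a$. Restrict to the event that $Z_c\ge\alpha Z_a$ for all other actions $c$. Integrating out $Z_a$, the difference then has density

$$\frac{p(a)p(b)\,e^y}{\big(p(a)+p(b)e^y+(1-p(a)-p(b))\alpha\big)^2}.$$

The event $\mathcal C=\{a,b\}$ corresponds to $\alpha=e^2$. The denominator is then at most $e^4$, which gives (1). The event $\mathcal C\supseteq\{a,b\}$ corresponds to $\alpha=e^{y-2}$. The denominator is then at least $e^{2y-4}$, which gives (2). $\square$

*Proof of Lemma 2.* Since $V_t\succeq I$ and $\|u\|\le1$, we have $m_t\le1$. Let $D=V_t^+-V_t\succeq0$. Then $\operatorname{tr}(V_t^{-1}D)=m_t$, so

$$\log_2\frac{\det V_t^+}{\det V_t}\ge\log_2(1+m_t)\ge m_t.\tag{4}$$

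The map $V\mapsto\operatorname{tr}V^{1/2}$ is concave, and $u^\top V_t^{-1/2}u\le\|u\|\ell_t(u)$. Hence

$$\operatorname{tr}(V_t^+)^{1/2}\le\operatorname{tr}V_t^{1/2}+\tfrac12\operatorname{tr}(V_t^{-1/2}D)\le\operatorname{tr}V_t^{1/2}+\tfrac12 .$$

Thus $\operatorname{tr}V_{T+1}^{1/2}\le d^{3/2}+T$. By the AM-GM inequality, $\det V_{T+1}/\det V_1\le(1+T/d^{3/2})^{2d}$. Summing (4) and using $2/\log2\le3$ completes the proof. $\square$

## 6.2 Proof of Lemma 3

All steps $s$ below belong to the phase, whose total mass is at most $2d+1\le3d$. For a function $g:\mathbb R^d\to[0,1]$ with $g(0)=0$, define the event

$$\mathcal E_s(g)=\{\exists\, b\ne a^*:\ \gamma^*_{a^*b}<g(u_{a^*b})\text{ at step }s\}.$$

When it occurs, we call $u_{a^*b}$, for the first such $b$, the *witness*.

The events $\{\mathcal C=\{a,b\},\ 0<\gamma^*_{ab}<g(u_{ab})\}$ are disjoint over ordered pairs $(a,b)$, and each implies $\mathcal E_s(g)$. Each places $\xi(a)-\xi(b)$ in a subinterval of $(-2,2)$ of length $g(u_{ab})$. So (1) gives

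$$\Pr\nolimits_s(\mathcal E_s(g))\ge\kappa^{-1}\int g\,d\nu_s.\tag{5}$$

**Step 1: A family of predictors.** Fix a scale $r\in\{2,4,8,\dots\}$. An *advice sequence* $j$ assigns to each step an element $j_s\in\operatorname{supp}\nu_s\cup\{\varnothing\}$. Given $j$, start from $z_\tau=0$ and define, for $u\neq0$,

$$\hat\epsilon_s(u)=\frac{\langle u,V_s^{-1}z_s\rangle}{\ell_s(u)},\qquad g_s(u)=r\ell_s(u)\,\mathbb 1\{\hat\epsilon_s(u)>2r,\ r\ell_s(u)\le1\}.$$

Obtain $z_{s+1}$ from $z_s$ by up to two updates:

- If $j_s=u\ne\varnothing$, add $\frac r2u/\ell_s(u)$.
- If $\mathcal E_s(g_s)$ occurs with witness $u$, subtract $\frac r2u/\ell_s(u)$.

The function $g_s$ is determined by the earlier advice and the information available before the shocks of step $s$.

Let $P$ be the product distribution on advice with $P_s(u)=\ell_s(u)\nu_s(\{u\})/r^2$ and $P_s(\varnothing)=1-m_s/r^2\ge3/4$. Define

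$$W_t^r=\mathbb E_{j\sim P}\exp\Big(\sum_{s=\tau}^t\Big[\frac1{2\kappa}\int g_s\,d\nu_s-\mathbb 1_{\mathcal E_s(g_s)}\Big]\Big).$$

Any event $\mathcal E$ satisfies $\mathbb Ee^{-\mathbb 1_{\mathcal E}}\le e^{-\Pr(\mathcal E)/2}$. By (5), the process $W^r$, stopped at the end of the phase, is a nonnegative supermartingale starting at $1$. Let

$$Y=\sup_{r,t}\,\big(\log W_t^r-\log r\big)_+ .$$

The maximal inequality for nonnegative supermartingales and a union bound give $\Pr_\tau(Y>y)\le\sum_re^{-y}/r=e^{-y}$.

The rest of the proof is deterministic. Fix the realized data, a step $t$ of the phase and a point $x\in K_t$. Put

$$R=\|x\|_{V_t^+},\qquad\epsilon_s(u)=\frac{\langle u,x\rangle}{\ell_s(u)},\qquad F(y)=\sum_{s=\tau}^t\int\ell_s\,\mathbb 1\{\epsilon_s>y\}\,d\nu_s .$$

Since $V_s\preceq V_t^+$, we have $|\epsilon_s|\le R$.

**Step 2: Advice that tracks $x$.** Fix a scale $r\le R$. Let $\widetilde P$ generate advice sequentially, choosing $j_s=u$ with probability

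$$\widetilde P_s(u)=r\ell_s(u)\,\nu_s(\{u\})\,\mathbb 1\{\epsilon_s(u)>3r,\ \hat\epsilon_s(u)\le2r\},$$

and $j_s=\varnothing$ otherwise. This is a valid distribution, because $\langle u,x\rangle\le2$ and so $\epsilon_s(u)>3r$ implies $r\ell_s(u)<2/3$.

Let $n^+$ and $n^-$ count the additions and subtractions through step $t$. We claim that $\widetilde P$-almost surely,

$$n^++n^-\le2R^2/r^2.\tag{6}$$

An added vector has $\epsilon_s(u)-\hat\epsilon_s(u)>r$. A witness has $g_s(u)>\gamma^*_{a^*b}\geq0$, and hence $\hat\epsilon_s(u)>2r$. Since $x\in K_s$, a witness also has $\langle u,x\rangle\le\gamma^*_{a^*b}<r\ell_s(u)$. Therefore it satisfies $\hat\epsilon_s(u)-\epsilon_s(u)>r$.

Consider the potential $\|z\|^2_{V^{-1}}-2\langle z,x\rangle$. Each vector $u/\ell_s(u)$ has unit $V_s^{-1}$-norm. A step with $n\le2$ updates therefore changes the potential, measured with $V_s$, by at most

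$$-nr^2+n^2r^2/4\le-nr^2/2.$$

Replacing $V_s$ by $V_s^+$ can only lower it further. The potential starts at $0$, and after step $t$ it is at least $-\|x\|_{V_t^+}^2=-R^2$. This proves (6).

**Step 3: Change of measure.** Whenever $\widetilde P_s(u)>0$, we have $\widetilde P_s(u)/P_s(u)=r^3$. The outcome $\varnothing$ contributes at most $-\log(1-m_s/r^2)\le2m_s/r^2$ to the divergence. By the chain rule,

$$\mathrm{KL}(\widetilde P\,\|\,P)\le3\log r\cdot\mathbb E_{\widetilde P}[n^+]+6d/r^2 .$$

Now apply the inequality $\mathbb E_{\widetilde P}f\le\mathrm{KL}(\widetilde P\|P)+\log\mathbb E_Pe^f$ to the exponent in $W_t^r$. This gives

$$\frac1{2\kappa}\,\mathbb E_{\widetilde P}\sum_{s=\tau}^t\int g_s\,d\nu_s\le\mathbb E_{\widetilde P}[n^-]+\mathrm{KL}(\widetilde P\,\|\,P)+Y+\log r .$$

Every $u$ with $\epsilon_s(u)>3r$ contributes its weight $r\ell_s(u)\nu_s(\{u\})$ either to $\int g_s\,d\nu_s$ or to $\widetilde P_s$, according to whether $\hat\epsilon_s(u)>2r$. Hence

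$$rF(3r)\le\mathbb E_{\widetilde P}\sum_{s=\tau}^t\int g_s\,d\nu_s+\mathbb E_{\widetilde P}[n^+].$$

Combining the last three displays with (6) and $r\le R$,

$$rF(3r)\lesssim\kappa\Big(\frac{R^2\log r+d}{r^2}+Y\Big).\tag{7}$$

**Step 4: Summing over scales.** Let $r_1\ge2$ be a power of two. By (3) and the symmetry of $\nu_s$,

$$R^2=\|x\|_{V_\tau}^2+2\sum_{s=\tau}^t\int\ell_s\,(\epsilon_s)_+^2\,d\nu_s\le S^{\rm in}+54r_1^2d+72\sum_{r_1\le r\le R}r^2F(3r).$$

Here the last sum runs over powers of two, and we have split the range of $\epsilon_s$ into $(0,3r_1]$ and the intervals $(3r,6r]$. Inserting (7),

$$R^2\le S^{\rm in}+54r_1^2d+C\kappa\,\frac{R^2\log r_1+d}{r_1}+C\kappa RY.$$

Choose $r_1$ of order $\kappa\log(2\kappa)$ such that $C\kappa(\log r_1)/r_1\le1/6$. Also bound $C\kappa RY\le R^2/6+\frac32C^2\kappa^2Y^2$. Rearranging, and taking the supremum over $t$ and $x$, proves the lemma. $\square$

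## 6.3 Proof of Theorem 1

An action that is optimal throughout the version space is optimal for $\theta^*$. It therefore equals $a^*$ almost surely, and $\mathsf{Dev}=0$.

By induction, $V_t\succeq dI$. At the end of a complete phase we thus have $V_t^+/2\preceq V_{t+1}\preceq V_t^+$. If there are $n$ complete phases, Lemma 2 gives $2dn\le3dL_T+dn$. So there are at most $3L_T+1$ phases in all.

Let $S_i^{\rm in}$ and $S_i^{\max}$ be the quantities of Lemma 3 for phase $i$, set to zero if that phase does not occur. Every $x\in K_t$ has $\|x\|\le2$. Hence $S_1^{\rm in}\le4d$ and $S^{\rm in}_{i+1}\le(S_i^{\max}+4d)/2$. Since $\mathbb E[Y^2]\le2$, Lemma 3 yields

$$\mathbb E[S^{\rm in}_{i+1}]\le\tfrac34\,\mathbb E[S_i^{\rm in}]+C\kappa^2\log^2(2\kappa)\,d .$$

Consequently $S_i=\max\{S_i^{\rm in},S_i^{\max}\}$ satisfies $\mathbb E[S_i]\lesssim\kappa^2\log^2(2\kappa)\,d$ for every $i$.

Let $R_t=\sup_{x\in K_{t-1}}\|x\|_{V_t}$. Suppose the learner queries at step $t$. Then there is an $x\in K_{t-1}$ for which $a^*$ is not optimal under $\theta^*+x$. Let $b$ be optimal under that parameter. Both $a^*$ and $b$ are contenders, and

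$$0\le\gamma^*_{a^*b}<\langle x,u_{a^*b}\rangle\le R_t\,\ell_t(u_{a^*b}).$$

By (2) and a union bound over ordered pairs, $\Pr_t(\text{query})\le\kappa R_tm_t$. During phase $i$ we have $R_t^2\le S_i$, and the phase has mass at most $3d$. Therefore

$$\mathbb E[\mathsf{Que}]\le3\kappa d\sum_{i\le3L_T+1}\sqrt{\mathbb E[S_i]}\lesssim\kappa^2\log(2\kappa)\,d^{3/2}(1+L_T).\qquad\square$$

## 6.4 Proof of Theorem 2

Let $x_t=\theta_t-\theta^*$, and at step $t$ let $\epsilon(u)=\langle u,x_t\rangle/\ell^+(u)$. We split the change in the potential $\|x_t\|_{V_t}^2$ into a growth term and a drop:

$$\Gamma_t=\|x_t\|_{V_t^+}^2-\|x_t\|_{V_t}^2,\qquad\Delta_t=\|x_t\|^2_{V_t^+}-\|x_{t+1}\|^2_{V_{t+1}}.$$

The initial potential is at most $d$. Also $\ell^+\le\ell_t$, and $\nu_t$ is symmetric. Hence

$$\sum_t\Delta_t\le d+\sum_t\Gamma_t,\qquad\Gamma_t\le2\int\ell^+\epsilon_+^2\,d\nu_t.\tag{8}$$

**Step 1: The drop from one correction.** Without a correction, $\Delta_t=0$. Consider a correction with vector $u$, and write $\epsilon=\epsilon(u)$. Since

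$$v\,\ell^+(u)=\langle u,x_t\rangle-\gamma^*_{a^*\hat a},$$

we have $0\le v\le\epsilon$. Since $a^*$ is a contender, we also have $v\ge\rho$.

Line 5 lowers the potential by $2v\epsilon-v^2\ge v^2$. If line 6 applies, it lowers the potential by a further $(\epsilon-v)^2/2$, for a total of $\epsilon^2-(\epsilon-v)^2/2\ge\epsilon^2/2$. The projection does not increase the potential.

Eigenvalues need raising only after a dilation. Then $V'\succeq V_t^+/2\succeq I/2$, so raising them adds at most $\frac12\|x_{t+1}\|^2\le2\le\epsilon^2/4$. Thus

$$\Delta_t\ge v^2/4\ \text{ at every correction},\qquad\Delta_t\ge\epsilon^2/4\ \text{ at every dilation}.\tag{9}$$

**Step 2: The drop pays for the growth.** Fix an ordered pair $(a,b)$ with $u=u_{ab}\neq0$ and $\epsilon=\epsilon(u)>0$. Consider the event

$$\mathcal C=\{a,b\},\qquad0<\gamma^*_{ab}<\langle u,x_t\rangle .$$

These events are disjoint for different pairs. On this event $a^*=a$, $\hat a=b$ and $\rho=v$. The difference $\xi(a)-\xi(b)$ lies between $\langle\theta^*,u\rangle$ and $\langle\theta_t,u\rangle$, and hence in $[-1,1]$. By (1), the variable $v$ has density at least $\kappa^{-1}w_{ab}\ell^+(u)$ on $(0,\epsilon)$. A query is certain when $v\le2r_0$.

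If $\epsilon\le2r_0$, integrating the first bound in (9) over $v\in(0,\epsilon)$ gives $\epsilon^3/12$. If $\epsilon>2r_0$, integrating the second over $v\in[r_0,2r_0]$ gives $r_0\epsilon^2/4$. Therefore

$$\mathbb E_t[\Delta_t]\ge\frac1{12\kappa}\int\ell^+\epsilon_+^2\min\{\epsilon_+,2r_0\}\,d\nu_t\ge4\int\ell^+\epsilon^2\,\mathbb 1\{\epsilon\ge48\kappa\}\,d\nu_t .$$

Comparing with (8) gives $\Gamma_t\le\frac12\mathbb E_t[\Delta_t]+2(48\kappa)^2m_t$. All these quantities are bounded for fixed $T$. Writing $M=\mathbb E\sum_tm_t$, we can sum and rearrange to get

$$\mathbb E\sum_t\Delta_t\le2d+10^4\kappa^2M.\tag{10}$$

**Step 3: The total mass.** We have $V'\preceq V_t^+$ and $V_t^+\succeq I$. So each ordered eigenvalue of $V_{t+1}$ is at most the corresponding eigenvalue of $V_t^+$, and Lemma 2 applies.

A dilation halves the determinant, and raising eigenvalues does not decrease it. If $n$ is the number of dilations, Lemma 2 gives $M\le3dL_T+\mathbb E[n]$. By (9), each dilation has $\Delta_t\ge r_0^2/4=4\cdot10^4\kappa^2$. So (10) gives $\mathbb E[n]\le d+M/4$. It follows that

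$$M\le4dL_T+2d,\qquad\mathbb E\sum_t\Delta_t\lesssim\kappa^2d(1+L_T).\tag{11}$$

**Step 4: Queries and deviations.** Bound $\min\{1,r^2/\rho^2\}$ by a sum over ordered pairs of contenders. By (2),

$$\Pr\nolimits_t(\text{query})\le\kappa\int\ell^+d\nu_t\int_0^\infty\min\{1,r^2/y^2\}\,dy\le2\kappa r\,m_t .$$

A deviation requires $\hat a\ne a^*$ and $\rho>r$. Given any state with these two properties, a correction occurs with probability $r^2/\rho^2$ and has $\Delta_t\ge\rho^2/4$. Hence

$$\Pr\nolimits_t(\text{deviation})\le4\,\mathbb E_t[\Delta_t]/r^2.$$

Summing both bounds over $t$ and applying (11) completes the proof. $\square$

## 6.5 Proof of Theorem 3

We use two standard facts about the uniform distribution on a convex body $\Theta\subset\mathbb R^k$ with covariance $\Sigma$.

(a) We have $\operatorname{vol}(\Theta)^2\le(2\pi e)^k\det\Sigma$, because Gaussians maximize entropy for a given covariance.

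(b) A one-dimensional marginal, normalized to mean $0$ and variance $1$, is log-concave and so has density at most $1$ [28, Lemma 5.5]. Its absolute value therefore has mean at least $1/4$.

The instances have features $\phi(0)=0$ and $\phi(1)=u$, and a uniform reference distribution. The expert plays $1$ when $\langle\theta^*,u\rangle>\zeta$, where $\zeta=\xi(0)-\xi(1)$ is standard logistic. The density of $\zeta$ is at most $1/4$ everywhere and at least $1/6$ on $[-1,1]$. We call the expert's action the *label*.

**Lemma 4.** *Let $X$ be independent of $\zeta$ with $\mathbb E[X^2]\le\beta^2$, and let $c\in\mathbb R$. The conditional entropy of $\mathbb 1\{X+c>\zeta\}$ given $\zeta$ is at most $3\beta$ nats.*

*Proof.* The binary entropy satisfies $\mathsf H_2(q)\le q\log(e/q)\le2q^{3/4}$. By Chebyshev's inequality, the conditional entropy is at most

$$\frac14\int_{\mathbb R}\mathsf H_2(\Pr(X>y))\,dy\le\frac14\Big(2\beta\log2+4\int_\beta^\infty(\beta/y)^{3/2}dy\Big)\le3\beta.\qquad\square$$

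**Construction.** Set

$$k=\lfloor\min\{\lambda^{2/3},d\}\rfloor,\quad h=\lceil k/2\rceil,\quad q=\tfrac12k^{-3/2},\quad G=\lfloor k^{3/2}L_T/6\rfloor .$$

Draw $\theta^*$ uniformly from $[-d^{-1/2},d^{-1/2}]^d\subseteq\mathbb B$. Take $\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates and process them in turn. Each block receives $G$ *probes*, indexed by $i=0,\dots,G-1$. Probe $i$ has length $n_i$ and scale $\alpha_i$, where

$$n_i=\Big\lceil\sqrt{d/k}\;e^{4i/k^{3/2}}\Big\rceil,\qquad\alpha_i=\frac{\sqrt{d/k}}{14\,n_i}\le\frac{e^{-4i/k^{3/2}}}{14}.$$

With $g=G/k^{3/2}\le L_T/6$, the total number of steps is at most

$$2d^{3/2}ge^{4g}\le d^{3/2}(e^{6g}-1)\le T.$$

Any remaining steps use $u=0$. Since $L_T\geq6$, the total number of probes is at least $d\sqrt k\,L_T/24$.

Let $z\in[-1,1]^k$ be $\sqrt d$ times the current block of $\theta^*$. At the start of each probe, the conditional law of $z$ given the visible history will be uniform on a convex body $\Theta$. Let $\bar z$ be its mean. Let $\sigma_1^2\ge\dots\ge\sigma_k^2$ be the eigenvalues of its covariance $\Sigma$, with orthonormal eigenvectors $f_j$.

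If $\sigma_h<\alpha_i$, the probe is *idle* and uses $u=0$. Otherwise the environment tosses a hidden coin:

- With probability $q$, the probe is an *attack*, and $z'=z$.
- Otherwise it is a *decoy*, and $z'$ is an independent uniform point of $\Theta$.

All $n_i$ steps of the probe use fresh shocks and the same vector, supported on the block:

$$u=\frac{\alpha_i}{\sqrt h}\sum_{j\le h}\frac{\omega_jf_j}{\sigma_j},\qquad\omega_j=\operatorname{sign}\langle f_j,z'-\bar z\rangle .$$

This vector has $\|u\|\le1$ and $u^\top\Sigma u=\alpha_i^2$. Each label is revealed after the learner acts, and the coin is revealed when the probe ends.

After a decoy, the posterior is uniform on the part of $\Theta$ consistent with the labels. After an attack, it is further restricted to the orthant given by $\omega$. Both sets are convex and almost surely have positive volume, as required. Letting the context be the entire visible history makes this process an MDP for each $\theta^*$. Its transitions do not depend on the learner's actions.

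**Step 1: Probes are often not idle.** Let $I_i=\log(2^k/\operatorname{vol}\Theta)$ at the start of probe $i$, so that $I_0=0$. Define the normalized coordinates $y_j=\langle f_j,z-\bar z\rangle/\sigma_j$ for $j\le h$, and let $X=\langle u,z-\bar z\rangle/\sqrt d$.

In a decoy, the expected increase of $I_i$ is the conditional entropy of the labels given $\omega$ and the shocks. Given $\omega$, we have $\mathbb E[X^2]=\alpha_i^2/d$. By Lemma 4 and subadditivity of entropy, the expected increase is at most

$$3n_i\alpha_i/\sqrt d=3/(14\sqrt k).$$

In an attack, the expected increase also includes the entropy of $\omega$, which is at most $h\log2$. Now $X=\alpha_i(hd)^{-1/2}\sum_j|y_j|$, so $\mathbb E[X^2]\le\alpha_i^2h/d$. Apply Lemma 4 conditionally on $\omega$, and then Jensen's inequality. The expected increase is at most $h\log2+3/14\le k$.

Since $qk+3/(14\sqrt k)\le1/\sqrt k$, we obtain $\mathbb E[I_i]\le i/\sqrt k$. By Markov's inequality, $I_i\le2i/\sqrt k$ with probability at least $1/2$.

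By fact (a), $\det\Sigma\ge5^{-k}e^{-2I_i}$. On the other hand, $\operatorname{tr}\Sigma\le k$ gives $\prod_{j<h}\sigma_j^2\le e^k$, so $\det\Sigma\le e^k\sigma_h^{2(k-h+1)}$. As $k-h+1\ge k/2$ and $5e<14$,

$$\sigma_h\ge e^{-2I_i/k}/14 .$$

When $I_i\le2i/\sqrt k$, this is at least $\alpha_i$. Thus every probe is non-idle with probability at least $1/2$.

**Step 2: A non-idle probe has constant cost.** Condition on the past and draw $z,z'$ independently and uniformly from $\Theta$. Form $u$ from $z'$. Run the probe in two worlds, with the same shocks and the same internal randomness of the learner. The true block is $z$ in world 0 and $z'$ in world 1. World 0 has the law of a decoy, and world 1 has the law of an attack.

Let $\mathcal D$ be the event that the labels in the two worlds differ at some step of the probe. Let $y'$ be the normalized coordinates of $z'$. The two values of $\langle\theta^*,u\rangle$ differ by

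$$\frac{\alpha_i}{\sqrt{hd}}\,U,\qquad U=\sum_{j\le h}\omega_j(y_j'-y_j).$$

By independence and fact (b), $\mathbb E[U]=\sum_j\mathbb E|y'_j|\ge h/4$. By the Cauchy–Schwarz inequality, $\mathbb E[U^2]\le2h^2$. The Paley–Zygmund inequality then gives $\Pr(|U|\ge h/8)\ge1/128$.

Given $z,z'$ with $|U|\ge h/8$, the labels differ independently at each step with probability at least $\alpha_i\sqrt{h/d}/48$. Since $n_i\alpha_i\sqrt{h/d}\ge1/20$,

$$\Pr(\mathcal D)\ge c_0:=(1-e^{-1/960})/128 .$$

At the first step where the labels differ, the learner has seen the same history and state in both worlds. Either it queries in both, or it plays the same action in both and deviates in one. Counting only this probe,

$$\mathbb E_0[\mathsf{Que}+\mathsf{Dev}]+\mathbb E_1[\mathsf{Dev}]\ge c_0 .$$

The two worlds occur with probabilities $1-q\ge1/2$ and $q$, and $q\lambda\ge1/2$. So a non-idle probe contributes at least $c_0/2$ to $\mathbb E[\mathsf{Que}+\lambda\,\mathsf{Dev}]$. Summing over probes,

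$$\mathbb E[\mathsf{Que}+\lambda\,\mathsf{Dev}]\ge\frac{c_0}{96}\,d\sqrt k\,L_T\gtrsim d\min\{\lambda^{1/3},\sqrt d\}\,L_T.\qquad\square$$

## 6.6 Proof of Theorem 4

*Proof of (i).* Telescope the expert's value function along each episode. The expected reward lost equals the expected sum, over all steps, of $Q_h^{\pi^*}(s,\pi^*(s))-Q_h^{\pi^*}(s,a)$ at the visited state and the chosen action. Hence

$$\mathsf{Cost}\le\mathbb E[\mathsf{Que}+\mu\,\mathsf{Dev}].$$

If $\mu\ge d^{3/2}$, apply Theorem 1. Otherwise apply Theorem 2 with $r=800\kappa\mu^{1/3}$. $\square$

*Proof of (ii).* Let $\lambda=\lfloor\min\{\mu,d^{3/2}\}\rfloor$ and $T'=\lfloor H/2\rfloor$. Then $L_{T'}\ge6$ and $L_{T'}\gtrsim L_H$. Run the process of Theorem 3 for the first $T'$ steps of an episode, and use $u=0$ afterwards.

Add to the context a *debt*, initially zero. Each deviation in the first $T'$ steps adds $\lambda$ to the debt. A step that begins with positive debt gives reward $0$ and repays one unit. Every other step gives reward $1$.

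One deviation lowers the future reward by at most $\lambda\le\mu$, so the instance is $\mu$-recoverable. The expert collects the maximum reward $H$. It therefore suffices to bound the cost of the first episode.

Count $\mathsf{Que}$ and $\mathsf{Dev}$ over the first $T'$ steps. Either the debt is fully repaid, or it stays positive for all of the last $H-T'\ge H/2$ steps. Thus

$$\mathsf{Cost}\ge\mathbb E\big[\mathsf{Que}+\min\{\lambda\,\mathsf{Dev},H/2\}\big].\tag{12}$$

To remove the minimum, we build a second learner for the process of Theorem 3. Since labels are revealed after each step, it can track the debt and simulate the given learner. It does so until $\lambda\,\mathsf{Dev}\ge H/2$, and from then on it always queries and follows the expert.

If this switch occurs, the second learner's deviations cost at most $H/2+\lambda\le H$, and its extra queries cost at most $H/2$. In either case, its counts satisfy

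$$\mathsf{Que}'+\lambda\,\mathsf{Dev}'\le\mathsf{Que}+3\min\{\lambda\,\mathsf{Dev},H/2\}.$$

Apply Theorem 3 to the second learner and use (12). The cost of the given learner, averaged over $\theta^*$, is $\gtrsim d\min\{\mu^{1/3},\sqrt d\}L_H$. Some $\theta^*$ attains at least this average, which completes the proof. $\square$
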